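\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{A short proof of the Bayesian regret bound for Thompson sampling with an ensemble of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Thompson sampling with an ensemble of $M$ Gaussian process priors (EGP-TS) learns the kernel while it optimizes. Lu, Polyzos, Li, and Giannakis stated that its Bayesian regret after $T$ evaluations is $\mathcal{O}(\sqrt{MT^{c+1}\log T})$ when the information gain is at most $T^c$. Their argument has gaps, and the known repair treats finite domains and incurs an extra term of order $M\sqrt{T}$. This note proves the bound on the original continuous domain by applying one elementary inequality three times. No confidence bounds, confidence sets, or failure events are needed. At every horizon, the result implies the bound of Lu et al.\ with the exact value of their confidence parameter. It also gives their printed constants, which rest on an approximation of that parameter, beyond an explicit horizon. An example shows that the printed constants cannot hold at all horizons.
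\end{abstract}
\begin{IEEEkeywords}
Bayesian optimization, Gaussian processes, mixture priors, Thompson sampling, Bayesian regret
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Bayesian optimization (BO) chooses where to evaluate a costly function with the help of a prior, usually a Gaussian process (GP). When the right kernel is unknown, one can use a mixture of $M$ GPs and run Thompson sampling (TS) on the mixture. This is the EGP-TS method of Lu et al.~\cite{lu}. Their main result, Theorem~1 of~\cite{lu}, bounds the Bayesian regret in dimension $d$ by
\begin{equation}\label{eq:target}
\BR(T)\le c_1\sqrt{MT^{c+1}\log T}+2\sigma_n\sqrt{MT\log T}+c_2,
\end{equation}
where
\[
c_1=(2+\sqrt d)\left(\frac{2}{\log(1+\sigma_n^{-2})}\right)^{1/2},\qquad
c_2=9MB+\frac{\pi^2d}{6}+\frac{\sqrt{2\pi}M}{12}.
\]
Here $\sigma_n^2$ is the noise variance, $T^c$ bounds the information gain, and $B$ bounds the expected supremum of the absolute objective.

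What makes the mixture harder than a single GP is that the sampled model may be wrong, so its predictions may be biased. The aim of this note is to bound the cost of that bias as directly as possible.

\subsection{Related works}
\noindent\textbf{TS with a single GP.}
Russo and Van Roy~\cite{russo} analyzed TS through the fact that a posterior sample has the same law as the truth. They combined it with the bound of Srinivas et al.~\cite{srinivas} on sums of posterior variances. Kandasamy et al.~\cite{kandasamy} treated continuous domains with a grid. Takeno et al.~\cite{takeno} compared the sampled function directly with the posterior mean, as is done here. They also observed that the variance bound does not apply at grid points, and supplied that step through Lipschitz continuity of the posterior standard deviation.

\smallskip\noindent\textbf{TS with a mixture prior.}
Hong et al.~\cite{hong} track how much each model overpredicts in the slots where it is drawn, build a confidence set of models from this statistic, and treat each model's last draw separately. The proof in~\cite{lu} follows their plan. Sandberg and Haghir Chehreghani~\cite{comments} showed that this proof is incomplete, also in its 2026 revision. In particular, it applies an expectation bound for a fixed slot at a random slot and conditionally on dependent events.

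The closest earlier result is their corrected analysis~\cite[Thm.~4.4]{sandberg}. It uses upper and lower confidence bounds, time-uniform confidence sets, second-moment estimates on the failure event, and a maximal bound for the stopped excess reward. It allows nonzero prior means and has a sharper, prior-weighted information gain. However, it concerns finite domains and contains a term of order $M\sqrt T$, so it does not yield~\eqref{eq:target}.

\smallskip\noindent\textbf{Selection bias.}
Bounding a data-dependent choice among random variables by their exponential moments is classical; see~\cite[Sec.~2.5]{blm} and~\cite{zou}. Lemma~3 below is a version of this device for choosing several variables at once.

\subsection{Contributions}
\begin{enumerate}
\item[c1)] A complete proof of the EGP-TS regret bound is given on a continuous domain, with the $\sqrt M$ dependence of~\eqref{eq:target}. Its only non-elementary input is Gaussian concentration.
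\item[c2)] The confidence-set machinery is replaced by three applications of Lemma~3. That lemma allows arbitrary dependence, so selections that look into the future need no special care.
\item[c3)] The constants are compared with those of~\cite{lu}, and the range in which the printed ones can be taken literally is clarified.
\end{enumerate}

\noindent\textbf{Relation with~\cite{hong,lu}.}
The overprediction statistic and the separation of last draws come from~\cite{hong}. What changes is how they are bounded. No lemma of~\cite{hong,lu,sandberg} is assumed.

\smallskip\noindent\textbf{Notation.}
Logarithms are natural, and $\mathbb{I}(\cdot)$ is an indicator. For a function $g$ on $\X$, $\|g\|_\infty$ is its supremum norm and $\Lip(g)$ is its Lipschitz constant with respect to the $\ell_\infty$ distance.

\section{Preliminaries}
\subsection{Ensemble GP model}
Let $\X\subset[0,1]^d$ be compact and convex. An index $m_*\in\{1,\dots,M\}$ is drawn from known weights, and then $f\sim\mathcal{GP}(0,\kappa^{m_*})$. As in the analysis of~\cite{lu}, the kernels are fixed and normalized so that
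\[
v:=\max_{m,\x}\kappa^m(\x,\x)\le1 .
\]
A query $\x_t$ in slot $t$ returns $y_t=f(\x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$. Let $\mu_t^m$ and $\sigma_t^m$ be the usual GP posterior mean and standard deviation, computed with kernel $\kappa^m$ from all of the first $t$ observations.

\subsection{EGP-TS}
In slot $t$, the algorithm draws $m_t$ from the posterior of $m_*$, draws $f_t$ from the posterior GP of model $m_t$, and queries a maximizer $\x_t$ of $f_t$. Sampling is exact, as in the analysis of~\cite{lu}. The Bayesian regret is
\[
\BR(T):=\sum_{t=1}^T\E\big[\max_{\X}f-f(\x_t)\big].
\]
Let $\D_t:=\{(m_\tau,\x_\tau,y_\tau)\}_{\tau\le t}$ be the history. The choices $m_\tau,\x_\tau$ use only earlier data and independent randomness, so they cancel in Bayes' rule. This gives two properties.
\begin{enumerate}
\item[p1)] Given $\D_{t-1}$ and $m_*=m$, the function $f$ is a GP with mean $\mu_{t-1}^m$ and standard deviation $\sigma_{t-1}^m$.
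\item[p2)] Given $\D_{t-1}$, the pair $(m_t,f_t)$ is an independent copy of $(m_*,f)$.
\end{enumerate}

\section{Bayesian regret analysis}
The smoothness hypothesis is the one used in~\cite{lu}, where the tail bound is likewise applied for all $L$.

\smallskip\noindent\textbf{Assumption 1.} \emph{There are $a,b>0$ such that, under each of the $M$ priors, $f$ is continuously differentiable and}
\[
\Pr\Big(\sup_{\x\in\X}|\partial f(\x)/\partial x_j|>L\Big)\le ae^{-(L/b)^2}\qquad\text{for all }L>0,\ 1\le j\le d .
\]

By convexity, $\Lip(f)\le\sum_j\sup_\x|\partial f(\x)/\partial x_j|$. Integrating the tail bound gives
\begin{equation}\label{eq:lip}
\E\Lip(f)\le\Lambda/2,\qquad \Lambda:=dab\sqrt\pi .
\end{equation}
Likewise, $B:=\max_m\E[\|f\|_\infty\mid m_*=m]$ is finite. With $\mathbf K^m:=[\kappa^m(\x_i,\x_j)]_{i,j\le T}$, define the maximum information gain and its rescaling by
\[
\gamma_T:=\max_m\max_{\x_1,\dots,\x_T\in\X}\tfrac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K^m),
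\qquad \Gamma_T:=\frac{2\gamma_T}{\log(1+\sigma_n^{-2})}.
\]
By continuity, allowing repeated inputs does not change $\gamma_T$ unless $\X$ is a single point, in which case there is no regret.

Three lemmas will be used. The first two are standard, and the third drives the proof.

\smallskip\noindent\textbf{Lemma 1.} (Sum of posterior variances~\cite{srinivas}). \emph{For every $m$ and every query sequence, $\sum_{t=1}^T(\sigma_{t-1}^m(\x_t))^2\le\Gamma_T$. In particular, $v\le\Gamma_T$.}

\smallskip\noindent\textbf{Lemma 2.} (Gaussian concentration~\cite[Thms.~5.5 and 5.8]{blm}). \emph{If $g$ is a centered GP on $\X$ with continuous paths and variance at most $v$ at every point, then}
\[
\E\exp\big(\lambda(\max g-\E\max g)\big)\le\exp(\lambda^2v/2)\qquad\text{for all }\lambda>0 .
\]

\noindent\textbf{Lemma 3.} (Selection). \emph{Let $k\ge1$ and $q\ge e$. Consider at most $kq$ integrable random variables $V_i$, each with $\E e^{V_i}\le1$. For any random set $I$ of at most $k$ indices, however it depends on the $V_i$,}
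\[
\E\sum_{i\in I}V_i\le k\log q .
\]

\noindent\textbf{Theorem 1.} \emph{Under Assumption~1, for all integers $T\ge3M$ and $N\ge3$, EGP-TS satisfies}
\begin{equation}\label{eq:main}
\BR(T)\le\sqrt{2dMT\Gamma_T\log N}+2\sqrt{(\sigma_n^2+v)MT\log(T/M)}+2MB+\frac{\Lambda T}{N}.
\end{equation}
\emph{For $T<3M$, it holds that $\BR(T)\le2BT\le6MB$.}

\smallskip\noindent\textbf{Proof sketch.}
The full proof is in Sec.~\ref{sec:thm}. By p2), the regret is the expected total of $\max f_t-y_t$. Set aside the at most $M$ slots in which a model is drawn for the last time. In every other slot, split $\max f_t-y_t$ at the posterior mean of the sampled model. Three quantities remain, and each is a selection.
\begin{enumerate}
\item[i)] The sample exceeds its own mean at the query. This selects one grid cell per slot.
\item[ii)] That mean exceeds the observation. The sum of these errors is the sum of each model's running total just before its last draw. This selects at most $M$ of the $T$ slots.
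\item[iii)] In the slots set aside, the sampled maximum and the noise fluctuate. This again selects at most $M$ of the $T$ slots.
\end{enumerate}
The key point in ii) is that the running total of the \emph{true} model gives an exponential supermartingale. By p2), the total of the \emph{sampled} model has the same exponential moment, which is all that Lemma~3 needs.

\medskip
It remains to compare~\eqref{eq:main} with~\eqref{eq:target}. The derivation in~\cite{lu} uses the information gain bound in the form $\gamma_T\le T^c$ and arrives at $R_T(\beta_T)$, where
\begin{align*}
R_T(\beta)&:=\big(2\sqrt{\log T}+\sqrt\beta\big)\left(\frac{2MT^{c+1}}{\log(1+\sigma_n^{-2})}\right)^{1/2}+2\sigma_n\sqrt{MT\log T}+c_2,\\
\beta_T&:=4(d+1)\log T+2d\log\Lambda .
\end{align*}
Their grid has $\Lambda t^2$ points per axis in slot $t$, which presupposes $\Lambda\ge1$. This is assumed below, and can always be arranged by enlarging $a$. The printed bound~\eqref{eq:target} is $R_T(d\log T)$, obtained in~\cite{lu} from the approximation $\beta_T\approx d\log T$.

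\smallskip\noindent\textbf{Corollary 1.} \emph{Let Assumption~1 hold, and let $T\ge1$ satisfy $\gamma_T\le T^c$. Then:}
\begin{enumerate}
\item[(a)] \emph{$\BR(T)\le R_T(\beta_T)$;}
\item[(b)] \emph{\eqref{eq:target} holds exactly as printed if $T\ge5d^2$ and $2T^c\ge(2+\Lambda)^2\log(1+\sigma_n^{-2})$.}
\end{enumerate}

For $c>0$, the conditions in (b) hold beyond a horizon $T_0$ that does not depend on $M$. Thus, if $\gamma_T\le T^c$ for all $T$, then~\eqref{eq:target} holds for all $T$ with the printed $c_1$, once the constant $2BT_0$ is added to $c_2$. The case $c=0$ is degenerate, since $\gamma_T\ge\frac12\log(1+Tv/\sigma_n^2)$. If $\gamma_T\le T^c$ holds only up to logarithmic factors, Theorem~1 carries those factors through $\Gamma_T$.

Some qualification of the printed constants is unavoidable.

\smallskip\noindent\textbf{Proposition 1.} \emph{There is an instance with $d=M=\sigma_n=1$ that satisfies Assumption~1, has $\gamma_t\le t^c$ for all $t$ and some $c<1$, and violates~\eqref{eq:target} at $T=10$.}

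\section{Conclusions}
The regret bound for sequential EGP-TS follows from posterior sampling and a single selection inequality. The cost of an unknown kernel is controlled without deciding which models are plausible. The parallel variants in~\cite{lu}, and the effects of random features and hyperparameter refitting, are not treated here.

\section{Proofs}
\subsection{Proof of Theorem 1}\label{sec:thm}
Each slot has expected regret at most $2B$, which settles the case $T<3M$. Let $T\ge3M$, and let
\[
S:=\{t\le T:\ m_\tau\ne m_t\text{ for all }t<\tau\le T\}
\]
be the set of last draws, so that $|S|\le M$. With $A_m:=\E[\max f\mid m_*=m]\le B$, define
\[
g_t:=f_t-\mu_{t-1}^{m_t},\qquad
\xi_t:=\mu_{t-1}^{m_t}(\x_t)-y_t,\qquad
\zeta_t:=\max f_t-A_{m_t}-\epsilon_t .
\]
These are integrable, because $\E\|f_t\|_\infty\le B$ by p2) and $\mu_{t-1}^{m_t}=\E[f_t\mid\D_{t-1},m_t]$.

Also by p2), $\BR(T)=\E\sum_t(\max f_t-y_t)$. Since $\max f_t=f_t(\x_t)$, each summand has the two forms
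\[
\max f_t-y_t=g_t(\x_t)+\xi_t=\zeta_t+A_{m_t}-f(\x_t).
\]
Use the first form for $t\notin S$ and the second for $t\in S$. On every sample path, $\sum_{t\in S}(A_{m_t}-f(\x_t))\le M(B+\|f\|_\infty)$. Hence
\begin{equation}\label{eq:split}
\BR(T)\le\E\sum_{t\notin S}g_t(\x_t)+\E\Big[\sum_{t\notin S}\xi_t+\sum_{t\in S}\zeta_t\Big]+2MB .
\end{equation}
In each step below, $\lambda>0$ is an arbitrary constant.

\smallskip\noindent\textbf{Step 1: The sample against its mean.}
Cover $\X$ by at most $N^d$ nonempty compact cells of $\ell_\infty$ diameter at most $1/N$. Let $\z_{t,j}$ be the lexicographically first point of cell $j$ at which $\sigma_{t-1}^{m_t}$ is \emph{smallest}, and let $s_{t,j}$ be that smallest value. Both are functions of $(\D_{t-1},m_t)$. Given this pair, $g_t(\z_{t,j})\sim\mathcal N(0,s_{t,j}^2)$, so
\[
V_{t,j}:=\lambda g_t(\z_{t,j})-\lambda^2s_{t,j}^2/2
\qquad\text{satisfies}\qquad \E e^{V_{t,j}}=1 .
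\]
Let $j_t$ be the first cell that contains $\x_t$. By the choice of $\z_{t,j}$ and Lemma~1,
\[
\sum_{t=1}^Ts_{t,j_t}^2\le\sum_{m=1}^M\sum_{t=1}^T\big(\sigma_{t-1}^m(\x_t)\big)^2\le M\Gamma_T .
\]
Lemma~3 with $I=\{(t,j_t):t\notin S\}$, $k=T$, and $q=N^d$ now gives
\[
\lambda\,\E\sum_{t\notin S}g_t(\z_{t,j_t})\le dT\log N+\lambda^2M\Gamma_T/2 .
\]
Moreover, $g_t(\x_t)\le g_t(\z_{t,j_t})+\Lip(g_t)/N$. Since $g_t=f_t-\E[f_t\mid\D_{t-1},m_t]$, Jensen's inequality, p2), and~\eqref{eq:lip} give $\E\Lip(g_t)\le2\E\Lip(f_t)\le\Lambda$. Dividing by $\lambda$ and optimizing over it yields
\begin{equation}\label{eq:one}
\E\sum_{t\notin S}g_t(\x_t)\le\sqrt{2dMT\Gamma_T\log N}+\Lambda T/N .
\end{equation}

\noindent\textbf{Step 2: The mean against the observation.}
Put $s^2:=\sigma_n^2+v$. For each model $m$, define the running total
\[
Z_t^m:=\sum_{\tau=1}^t\mathbb I(m_\tau=m)\big(\lambda\xi_\tau-\lambda^2s^2/2\big),\qquad Z_0^m:=0,
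\]
which is a function of $\D_t$. Condition on $(\D_{t-1},m_*,m_t,\x_t)$. If $m_t\ne m_*$, then $Z_t^{m_*}=Z_{t-1}^{m_*}$. If $m_t=m_*$, then by p1) and p2), $\xi_t$ is centered Gaussian with variance $(\sigma_{t-1}^{m_*}(\x_t))^2+\sigma_n^2\le s^2$. In both cases, the conditional mean of $\exp(Z_t^{m_*})$ is at most $\exp(Z_{t-1}^{m_*})$. Induction on $t$ and p2) therefore give
\[
\E\exp\big(Z_{t-1}^{m_t}\big)=\E\exp\big(Z_{t-1}^{m_*}\big)\le1\qquad\text{for every }t .
\]
Each slot outside $S$ precedes the last draw of its own model, so it is counted exactly once in $\sum_{t\in S}Z_{t-1}^{m_t}$, and no slot of $S$ is counted. Lemma~3 with $V_t=Z_{t-1}^{m_t}$, $I=S$, $k=M$, and $q=T/M$ gives
\begin{equation}\label{eq:two}
\E\sum_{t\notin S}\big(\lambda\xi_t-\lambda^2s^2/2\big)=\E\sum_{t\in S}Z_{t-1}^{m_t}\le M\log(T/M).
\end{equation}

\noindent\textbf{Step 3: The last draws.}
The pair $(m_t,f_t)$ has the law of $(m_*,f)$ and is independent of $\epsilon_t$. Lemma~2, applied given $m_t$, shows that $\E\exp(\lambda\zeta_t-\lambda^2s^2/2)\le1$. Lemma~3, with the same $I$, $k$, and $q$ as in Step~2, gives
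\begin{equation}\label{eq:three}
\E\sum_{t\in S}\big(\lambda\zeta_t-\lambda^2s^2/2\big)\le M\log(T/M).
\end{equation}
Adding~\eqref{eq:two} and~\eqref{eq:three} yields
\[
\E\Big[\sum_{t\notin S}\xi_t+\sum_{t\in S}\zeta_t\Big]
\le\inf_{\lambda>0}\left(\frac{\lambda s^2T}{2}+\frac{2M\log(T/M)}{\lambda}\right)
=2s\sqrt{MT\log(T/M)} .
\]
Substituting this and~\eqref{eq:one} into~\eqref{eq:split} proves~\eqref{eq:main}. \hfill$\square$

\subsubsection{Proof of Lemma 1}
Write $u_t:=(\sigma_{t-1}^m(\x_t))^2\in[0,1]$. Concavity of the logarithm gives $u_t\log(1+\sigma_n^{-2})\le\log(1+\sigma_n^{-2}u_t)$. Taking successive Schur complements,
\[
\sum_{t=1}^T\log(1+\sigma_n^{-2}u_t)=\log\det(\mathbf I+\sigma_n^{-2}\mathbf K^m)\le2\gamma_T .
\]
This proves the first claim. For the second, choose $m$ and $\x_1$ so that $u_1=v$. \hfill$\square$

\subsubsection{Proof of Lemma 3}
The inequality $1+u\le e^u$ at $u=V_i-\log q$ gives $V_i\le e^{V_i}/q+(\log q-1)$. Both terms on the right are nonnegative, so
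\[
\sum_{i\in I}V_i\le\frac1q\sum_{\text{all }i}e^{V_i}+k(\log q-1).
\]
The expectation of the right side is at most $k+k(\log q-1)=k\log q$. \hfill$\square$

\subsection{Proof of Corollary 1}
If $T<3M$, both claims follow from $6MB\le c_2$. Let $T\ge3M$, and put $G:=2T^c/\log(1+\sigma_n^{-2})$, so that $v\le\Gamma_T\le G$. Theorem~1 gives
\begin{equation}\label{eq:cor}
\BR(T)\le\big(\sqrt{2dG\log N}+2\sqrt{v\log T}\big)\sqrt{MT}+2\sigma_n\sqrt{MT\log T}+2MB+\Lambda T/N .
\end{equation}

For (a), take $N=\lceil\Lambda T\rceil$. Then $3\le N\le\Lambda T^2$, so $2d\log N\le\beta_T$. Also $\Lambda T/N\le1\le\pi^2d/6$. Together with $v\le G$, this bounds~\eqref{eq:cor} by $R_T(\beta_T)$.

For (b), take $N=\lceil\sqrt T\rceil\ge3$. Then $2d\log N\le d\log T+2d/\sqrt T\le d\log T+1$. Since $v\le1\le\log T$, the right side of~\eqref{eq:cor} is at most
\[
\big(\sqrt{dG}+\sqrt G+2+\Lambda+2\sigma_n\big)\sqrt{MT\log T}+2MB .
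\]
The hypothesis says that $2+\Lambda\le\sqrt G$, and $(\sqrt d+2)\sqrt G=c_1T^{c/2}$. This gives~\eqref{eq:target}. \hfill$\square$

\subsection{Proof of Proposition 1}
Take $\X=[0,1]$ and $\kappa(x,x')=\exp(-(x-x')^2/\ell^2)$. For each fixed $\ell>0$, Assumption~1 holds and $\gamma_t=\mathcal O(\log^2t)$~\cite{srinivas}. Hadamard's inequality also gives $\gamma_t\le(t/2)\log2$. Together these give some $c=c(\ell)<1$ with $\gamma_t\le t^c$ for all $t$. At $T=10$, the right side of~\eqref{eq:target} is $9B+\mathcal O(1)$. Here and below, $\mathcal O(1)$ is uniform in $\ell$.

Given $\D_{t-1}$ and $x_t$, the observation $y_t$ has variance at most $2$ and mean $\mathbf k^\top(\mathbf K+\mathbf I)^{-1}(y_1,\dots,y_{t-1})^\top$. Here $\mathbf K$ is the kernel matrix of the past queries, and $\mathbf k:=[\kappa(x_\tau,x_t)]_{\tau<t}$ has Euclidean norm at most $3$ for $t\le10$. Thus $\E y_t^2\le2+9\sum_{\tau<t}\E y_\tau^2$, and so $\E y_t=\mathcal O(1)$ for $t\le10$.

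Lemma~2 with $\lambda=1$, applied to $f$ and $-f$, gives $\E\exp(\|f\|_\infty-\E\max f)\le2\sqrt e$. By Jensen's inequality, $B\le\E\max f+2$. Therefore
\[
\BR(10)=10\,\E\max f-\sum_{t=1}^{10}\E y_t\ge10B-\mathcal O(1).
\]
As $\ell\to0$, the values of $f$ on any fixed finite set converge in law to independent standard Gaussians, so $B\to\infty$. Hence~\eqref{eq:target} fails for small $\ell$. \hfill$\square$

\end{document}
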